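\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{Entrywise bounds for functions of fractional Laplacians\\ on directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large an entry of $g(L^\alpha)$ can be when $L$ is the Laplacian of a weighted directed graph with $n\ge3$ nodes and out-degrees at most $\Delta$, and $g$ is analytic inside the disc $|z-\Delta^\alpha|\le\Delta^\alpha$, continuous on it and bounded by one. The worst case is exactly $2$ if and only if $\alpha\le1/2$. For all $\alpha\in(0,1]$ it equals $\frac1\pi\log\min\{n,1/(1-\alpha)\}$ up to an absolute additive constant. On strongly connected graphs, a bound on the ratio of the two stationary probabilities enters the minimum as a third term. In the spectral norm, by contrast, the worst case grows at least linearly in $n$. As an application, we show that the Jackson-type decay bound of Benzi, Bertaccini, Durastante and Simunec fails on directed networks and that, for functions analytic on the disc, the exact loss is one logarithm.

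\medskip\noindent
\emph{Keywords:} directed networks, fractional graph Laplacian, matrix functions, spectral sets, decay bounds

\noindent
2020 Math Subject Classification: 05C50, 15A16, 47A25, 60J10
\end{abstract}

\section{Introduction}

Many processes on a network, such as diffusion, random exploration and the approach to consensus, are described by a function of the graph Laplacian $L$. An entry of this matrix function measures the influence of one node on another. On an undirected network the spectral theorem bounds each entry by the maximum of the scalar function on an interval, which turns many questions about the network into questions of approximation theory. On a directed network $L$ may be far from normal, and this reduction is lost.

Benzi, Bertaccini, Durastante and Simunec~\cite{BBDS} met this difficulty in their study of the nonlocal dynamics generated by $L^\alpha$, $0<\alpha<1$. For undirected graphs they proved that a function $f$ with modulus of continuity $\omega$ on $[0,\rho(L)]$ satisfies
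\begin{equation}\label{eq:source}
|f(L)_{ij}|\le\Big(1+\frac{\pi^2}2\Big)\,\omega\Big(\frac{\rho(L)}{2(d(i,j)-1)}\Big),\qquad d(i,j)\ge2,
\end{equation}
where $\rho(L)$ is the spectral radius and $d$ the graph distance. They also explained why Crouzeix's inequality~\cite{Crouzeix} gives no directed analogue: the numerical range of $L$ can cross the branch cut of $z^\alpha$ \cite[Section~3.2]{BBDS}. The same obstacle arises in the analysis of Krylov methods~\cite{BS}, and it is unaffected by the recent proofs that Crouzeix's constant is $2$; see~\cite{LS}. Schweitzer~\cite{Schweitzer} improved the decay that \eqref{eq:source} gives for fractional powers, again in the Hermitian case.

Two general tools do apply to directed graphs, both on a Gershgorin disc. If the graph is strongly connected with stationary distribution $\nu$, then von Neumann's inequality in $\ell^2(\nu)$, or Kendall's integral representation~\cite{Kendall}, bounds $|f(L)_{ij}|$ by $\sqrt{\nu_j/\nu_i}\,\max|f|$. For an arbitrary graph with $n$ nodes, the calculus of power bounded matrices gives a constant of order $n$~\cite{VitseK}. For $\alpha<1$ one may also use that the stochastic matrix associated with $L^\alpha$ is a Ritt operator~\cite{Dungey}, but the resulting constant for polynomials grows with their degree~\cite{VitseR}.

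This paper has two aims. The first is to find the best inequality of this kind. In Section~\ref{sec:main} we show that in the spectral norm the constant must grow linearly in $n$, for every $\alpha$, and we state our main result, Theorem~\ref{thm:main}. It says that the best constant for the \emph{entries} of functions of $L^\alpha$, over all digraphs with $n\ge3$ nodes, is $2$ precisely when $\alpha\le1/2$. In general, over pairs of nodes with $\nu_j/\nu_i\le\kappa$, it is
\[
\frac1\pi\log\min\Big\{n,\ \kappa,\ \frac1{1-\alpha}\Big\}+O(1),
\]
uniformly in the three parameters. Thus both $n$ and $\sqrt\kappa$ can be replaced by logarithms, and for $\alpha=1$ by nothing smaller. The upper bounds are proved in Section~\ref{sec:upper} and the matching examples are given in Section~\ref{sec:lower}. For the directed path and $\alpha=1$, the growth $\frac1\pi\log n$ is Landau's classical result on partial sums of bounded power series~\cite{Landau}. What is new in that case is that no digraph exceeds the path by more than a constant.

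The second aim is to decide how far \eqref{eq:source} extends. In Section~\ref{sec:appl} we find the worst-case decay on digraphs, up to absolute factors, for functions analytic on the disc with a given concave modulus of continuity. A logarithm of the distance is lost, and the loss already occurs on unweighted directed paths. For functions of $L^\alpha$ with fixed $\alpha<1$ there is no such loss.

\subsection{Preliminaries and notation}

Let $G$ be a digraph on the nodes $1,\dots,n$, $n\ge2$, without loops and with nonnegative weight matrix $W$. Its Laplacian is $L=D_{\mathrm{out}}-W$, and $d(i,j)$ is the least number of edges in a directed walk from $i$ to $j$. Throughout, $\Delta>0$ is an upper bound for the weighted out-degrees, so that
\[
P=I-L/\Delta
\]
is row-stochastic. Every stochastic matrix arises in this way. If $G$ is strongly connected, $\nu$ is the probability vector with $\nu^TL=0$.

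Put $\D_r=\{z:|z-r|\le r\}$. We write $\A(\D_r)$ for the functions that are continuous on $\D_r$ and analytic inside it, $\A$ for the same space on the closed unit disc, and $\|\cdot\|$ for the maximum norm. Polynomials are dense in these spaces. The Taylor coefficients of $f\in\A$ are $f_k$, and $\sigma$ is normalized arc length on the unit circle. The unimodular eigenvalues of a stochastic matrix are semisimple, because its powers are bounded. Hence the Jordan form defines $f(P)$ for all $f\in\A$, and $f(P)$ depends continuously on $f$.

For $0<\alpha\le1$ let
\[
\phi_\alpha(z)=1-(1-z)^\alpha=\sum_{l\ge1}s_lz^l .
\]
The $s_l$ are nonnegative with sum one, $s_1=\alpha$, and $\phi_\alpha\circ\phi_{\alpha'}=\phi_{\alpha\alpha'}$. The fractional Laplacian of~\cite{BBDS} is
\[
L^\alpha=\Delta^\alpha(I-Q),\qquad Q=\phi_\alpha(P).
\]
Since $Q$ is stochastic, the spectrum of $L^\alpha$ lies in $\D_{\Delta^\alpha}$. After an affine change of variable, the functions of $L^\alpha$ from $\A(\D_{\Delta^\alpha})$ are the matrices
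\[
g(Q)=(g\circ\phi_\alpha)(P),\qquad g\in\A .
\]

We denote by $\beta_k=4^{-k}\binom{2k}k$ the coefficients of $(1-z)^{-1/2}$. They satisfy $\beta_k^2\le1/(\pi k)$ and $\sum_{k\ge1}\beta_k/k=2\log2$. For the classical theorems of Fej\'er, Jackson and Bernstein we refer to~\cite{Zygmund}, and for those of Herglotz and Littlewood to~\cite{Duren}. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors.

\section{Functions of the fractional Laplacian of a directed graph}\label{sec:main}

One might first try to keep the spectral norm in Crouzeix's inequality and replace the numerical range by the disc, or by the whole right half-plane. The following example shows the cost.

\begin{example}\label{ex:norm}
Let $n=2h$, $0<\alpha\le1$ and $0<\varepsilon<1$. Put $\lambda_k=\varepsilon^{2k}$ for $0\le k<h$ and $\lambda_h=0$. Take nodes $u_1,\dots,u_h,v_1,\dots,v_h$, edges $u_r\to v_1$ of weight $\lambda_0$, and edges $v_k\to v_{k+1}$ of weight $\lambda_k$. The function
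\[
g(w)=\prod_{l=1}^h\frac{w-\varepsilon^{(2l-1)\alpha}}{w+\varepsilon^{(2l-1)\alpha}}
\]
is bounded by one for $\Real w\ge0$, and $g(\lambda_k^\alpha)\to(-1)^k$ as $\varepsilon\to0$. On the nodes reachable from $u_r$ the Laplacian is bidiagonal, so the divided difference formula gives
\[
g(L^\alpha)_{u_rv_k}=\sum_{s=0}^k g(\lambda_s^\alpha)\,
\frac{\lambda_0\cdots\lambda_{k-1}}{\prod_{0\le l\le k,\ l\ne s}(\lambda_l-\lambda_s)} .
\]
The fraction tends to $1$ for $s=k$, to $-1$ for $s=k-1$, and to $0$ otherwise. The entry therefore tends to $2(-1)^k$. The limiting $h\times h$ block has rank one and norm $2h$, whence $\liminf_{\varepsilon\to0}\|g(L^\alpha)\|_2\ge n$.
\end{example}

Decay bounds only require control of single entries, and these behave much better.

\begin{definition}
For $0<\alpha\le1$, $n\ge2$ and $1\le\kappa<\infty$, let $K_\alpha(n,\kappa)$ be the least $K$ such that
\[
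|g(L^\alpha)_{ij}|\le K\max_{\D_{\Delta^\alpha}}|g|\qquad\text{for all }g\in\A(\D_{\Delta^\alpha}),
\]
for all strongly connected weighted digraphs with $n$ nodes and out-degrees at most $\Delta$, and all $i,j$ with $\nu_j\le\kappa\nu_i$. We define $K_\alpha(n,\infty)$ in the same way, with no condition on connectivity or on $i,j$. These numbers do not depend on $\Delta$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1$, $n\ge2$ and $1\le\kappa\le\infty$.
\begin{enumerate}
\item[(i)] If $\alpha\le1/2$, then $K_\alpha(n,\infty)=2$. If $\alpha>1/2$ and $n\ge3$, then
\[
K_\alpha(n,\infty)\ge2+\frac{(2\alpha-1)^2}{4\alpha}.
\]
\item[(ii)] With $N=\min\{n,\kappa,1/(1-\alpha)\}$, where $1/0=\infty$,
\[
\frac1\pi\log N-10\ \le\ K_\alpha(n,\kappa)\ \le\ \frac1\pi\log N+7 .
\]
\end{enumerate}
\end{theorem}

Part (i) yields an inequality on the natural domain of $z^\alpha$, valid wherever the numerical range lies.

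\begin{corollary}
Let $f$ be bounded and analytic on $\C\setminus(-\infty,0]$, with a limit $f(0)$ at the origin. Then $|f(L)_{ij}|\le2\sup|f|$ for every weighted digraph and all $i,j$. The constant $2$ is optimal.
\end{corollary}

\begin{proof}
Apply part (i) with $\alpha=1/2$ to $g(w)=f(w^2)$. Example~\ref{ex:norm} with $\alpha=1/2$ gives optimality.
\end{proof}

The proof of Theorem~\ref{thm:main} begins with a reduction to Taylor remainders. For $f\in\A$, $m\ge1$ and $|\zeta|=1$ put
\[
T_mf(\zeta)=\zeta^{-m}\Big(f(\zeta)-\sum_{k<m}f_k\zeta^k\Big).
\]
Given $i\ne j$, let $c_m$ be the probability that the chain $P$ started at $i$ first reaches $j$ at step $m$. Then $\sum c_m\le1$, and $c_m=0$ for $m<d(i,j)$. The measure $\mu$ in the next proof is the one in Kendall's representation~\cite{Kendall}.

\begin{lemma}\label{lem:passage}
For $f\in\A$ we have $|f(P)_{jj}|\le\|f\|$ and, if $i\ne j$,
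\[
|f(P)_{ij}|\le\max_{|\zeta|=1}\sum_{m\ge1}c_m|T_mf(\zeta)| .
\]
\end{lemma}

\begin{proof}
We have $U(z):=\sum_k(P^k)_{jj}z^k=1/(1-R(z))$, where $R$ is the generating function of the first return to $j$. As $|R|<1$ in the open disc, $\Real(2U-1)>0$ there. Herglotz's theorem gives a probability measure $\mu$ on the circle with $(P^k)_{jj}=\int\zeta^k\dd\mu$. Moreover $(P^k)_{ij}=\sum_{m\le k}c_m(P^{k-m})_{jj}$. For polynomials it follows that
\[
f(P)_{jj}=\int f\dd\mu,\qquad f(P)_{ij}=\int\sum_mc_mT_mf\dd\mu .
\]
Both identities extend to $\A$, since $\|T_mf\|\le(m+1)\|f\|$ and $c_m$ decays geometrically in a finite chain.
\end{proof}

\section{Upper bounds for the entries}\label{sec:upper}

By Lemma~\ref{lem:passage} we may assume $i\ne j$ in this section. The bounds of Sections~\ref{sec:size} and~\ref{sec:stat} are proved for $f(P)$. They apply to every $\alpha$ through $f=g\circ\phi_\alpha$, since $\|f\|\le\|g\|$.

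\subsection{Exponents up to one half}

Landau's method~\cite{Landau} rests on writing $(1-z)^{-1}$ as the square of $(1-z)^{-1/2}$. The latter function is also $1/(1-\phi_{1/2})$, and this produces a positive kernel for the partial sums.

\begin{proposition}\label{prop:half}
Let $\alpha\le1/2$, $g\in\A$ and $f=g\circ\phi_\alpha$. Every partial sum of the Taylor series of $f$ is bounded by $\|g\|$ on the unit circle. Consequently $K_\alpha(n,\infty)\le2$.
\end{proposition}

\begin{proof}
Since $\phi_\alpha=\phi_{2\alpha}\circ\phi_{1/2}$, it suffices to treat $\phi=\phi_{1/2}$. Fix $m\ge0$ and $|\zeta|=1$. Give each sequence of integers $t=(0=t_0<t_1<\dots<t_r=m)$ the weight $w(t)=\prod_{h=1}^rs_{t_h-t_{h-1}}$, and define on the unit circle
\[
\Lambda(u)=\sum_tw(t)\Big|\sum_{h=0}^r\bar u^{\,h}\zeta^{t_h}\Big|^2\ge0 .
\]
Expanding the square gives, for $k\ge0$,
\[
\int u^k\Lambda(u)\dd\sigma(u)=\sum_tw(t)\sum_{0\le h\le r-k}\zeta^{\,t_{h+k}-t_h}.
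\]
Cut $t$ at $t_h$ and $t_{h+k}$ into pieces of lengths $a,l,b$. The first and last pieces have any number of steps, so their total weights are the coefficients $\beta_a,\beta_b$ of $1/(1-\phi)$. The middle piece has $k$ steps and total weight $(\phi^k)_l$, the $l$th coefficient of the $k$th power of $\phi$. Because $\sum_{a+b=m-l}\beta_a\beta_b=1$, we obtain
\[
\int u^k\Lambda(u)\dd\sigma(u)=\sum_{l\le m}(\phi^k)_l\,\zeta^l .
\]
The case $k=0$ shows that $\Lambda$ has integral one. By linearity and density, $\sum_{l\le m}f_l\zeta^l=\int g\Lambda\dd\sigma$, which proves the first claim. Hence $\|T_mf\|\le2\|g\|$ for all $m\ge1$, and Lemma~\ref{lem:passage} gives the second.
\end{proof}

\subsection{Exponents between one half and one}

We compare the remainder $T_mf(1)$ with its damped version
\[
r_m(b)=\sum_{k\ge m}f_k\,e^{-b(k-m+1)},\qquad b>0 .
\]
Other points $\zeta$ of the circle are handled by passing to $f(\zeta z)$, which changes neither $\|f\|$ nor the $|f_k|$.

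\begin{lemma}\label{lem:smooth}
If $f\in\A$, $m\ge1$ and $0<a\le b$, then
\[
|T_mf(1)-r_m(b)|\le\Big(1+2e^{am}+\frac1\pi\log\frac ba\Big)\|f\| .
\]
\end{lemma}

\begin{proof}
We may assume that $f$ is a polynomial with $\|f\|\le1$. With $y_k=e^{-a(k-m+1)}$,
\[
T_mf(1)-r_m(a)=f(1)-\sum_{k\ge0}y_kf_k+\sum_{k\ge0}(y_k-1)_+f_k .
\]
The sequences $y_k$ and $(y_k-1)_+$ are convex and tend to zero. Such a sequence is a nonnegative combination of the Fej\'er sequences $(1-k/M)_+$, $M\ge1$, with total weight equal to its value at $k=0$. Fej\'er means do not increase the maximum norm. Therefore
\[
|T_mf(1)-r_m(a)|\le1+y_0+(y_0-1)\le2e^{am}.
\]

Now put $x=e^{-a}$, $y=e^{-b}$ and $\delta=(x-y)/(1-xy)$. Since $r_m(a)-r_m(b)=\sum_{h\ge0}f_{m-1+h}(x^h-y^h)$,
\[
|r_m(a)-r_m(b)|\le\int\frac{(x-y)\dd\sigma(\zeta)}{|1-x\zeta|\,|1-y\zeta|}
=\delta\int\frac{\dd\sigma(w)}{|1-\delta w|}
=\delta\sum_{k\ge0}\beta_k^2\delta^{2k}\le1+\frac1\pi\log\frac1{1-\delta^2}.
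\]
Here we substituted $\zeta=(w+y)/(1+yw)$ and applied Parseval's identity to $(1-\delta w)^{-1/2}$. Finally,
$\delta=\sinh\frac{b-a}2\big/\sinh\frac{b+a}2\le\frac{b-a}{b+a}$, so $1-\delta^2\ge a/b$.
\end{proof}

For $\alpha<1$ the damped remainder is controlled by the individual coefficients.

\begin{lemma}\label{lem:coef}
Let $1/2\le\alpha<1$, $\eta=1-\alpha$, $g\in\A$ and $f=g\circ\phi_\alpha$. Put $g^*(y)=\max\{|g(w)|:|w|=1,\ |1-w|\le y^\alpha\}$. Then, for $k\ge2$,
\begin{equation}\label{eq:coef}
|f_k|\le\frac1\pi\int_0^\infty g^*(y)\,(1+\eta y/2)^{-(k+1)/2}\dd y .
\end{equation}
In particular, $|f_k|\le3\|g\|/(\eta k)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $p=1/\alpha\in(1,2]$ and $z(w)=1-(1-w)^p$, the local inverse of $\phi_\alpha$ at zero. Both $z$ and $z'$ belong to $\A$, and the only zero of $z$ in the closed disc is a simple one at the origin. Changing variables in Cauchy's formula on a small circle and then enlarging the contour, we get
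\[
f_k=\frac1{2\pi\ii}\oint_{|w|=1}\frac{g(w)z'(w)}{z(w)^{k+1}}\dd w .
\]
Write $1-w=2\cos\theta\,e^{\ii\theta}$ with $|\theta|\le\pi/2$. Then
\[
|z(w)|^2=1+(2\cos\theta)^p\,h(\theta),\qquad h(\theta)=(2\cos\theta)^p-2\cos p\theta .
\]
The sine is log-concave on $(0,\pi)$, so for $0<\theta<\pi/2$
\[
h'(\theta)=2p\big[\sin p\theta-(\sin\theta)^{2-p}(\sin2\theta)^{p-1}\big]\ge0 .
\]
As $h$ is even, $h\ge h(0)=2^p-2\ge2\eta\log2$.

On each half of the circle use the variable $y=(\pi-2|\theta|)^p$. We have $\frac2\pi y^\alpha\le|1-w|\le y^\alpha$. It follows that $|z'(w)\dd w|\le|\mathrm{d}y|$ and
\[
|z(w)|^2\ge1+\frac{8\log2}{\pi^2}\,\eta y\ge1+\frac{\eta y}2 .
\]
This proves \eqref{eq:coef}. Its right side is at most $4\|g\|/(\pi\eta(k-1))\le3\|g\|/(\eta k)$. For $k=1$ use $|f_1|\le\|g\|$.
\end{proof}

\begin{proposition}\label{prop:alpha}
For $1/2\le\alpha<1$ we have $K_\alpha(n,\infty)\le\frac1\pi\log\frac1{1-\alpha}+6$.
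\end{proposition}

\begin{proof}
Let $\|g\|\le1$, $f=g\circ\phi_\alpha$, $a=1/(4m)$ and $b=3/(\eta m)$. Lemma~\ref{lem:coef} gives $|r_m(b)|\le b/(e^b-1)\le1$. By Lemma~\ref{lem:smooth} and rotation,
\[
\|T_mf\|\le2+2e^{1/4}+\frac1\pi\log\frac{12}\eta\le6+\frac1\pi\log\frac1\eta .
\]
Lemma~\ref{lem:passage} completes the proof.
\end{proof}

\subsection{Dependence on the number of nodes}\label{sec:size}

For general $f$ with $\|f\|=1$, the remainder $T_mf$ can be of order $\log m$, and passage times in a weighted graph are not bounded in terms of $n$. We use instead that a long passage time must be spread out. Norris, Peres and Zhai~\cite{NPZ} proved that $c_m\le n/m$. We need a local form of this inequality, and obtain it by a shift argument of the kind used for exponential sums by Borwein and Erd\'elyi~\cite{BE}.

\begin{lemma}\label{lem:local}
For integers $1\le\ell\le m$ we have $c_m\le\dfrac n\ell\displaystyle\sum_{|k-m|<\ell}c_k$.
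\end{lemma}

\begin{proof}
Let $\widehat P$ be $P$ without row and column $j$, and let $v$ be column $j$ without its $j$th entry. Then $c_k=e_i^T\widehat P^{k-1}v$. The vectors $(e_i^T\widehat P^ky)_{0\le k<\ell}$, $y\in\R^{n-1}$, form a space $X$ of dimension less than $n$.

Among bases of $X$ whose vectors have unit $1$-norm, choose one, $(x^{(r)})$, with determinant of largest modulus relative to some fixed basis (an Auerbach basis). By Cramer's rule, the coordinates of any $x\in X$ in this basis have modulus at most $\|x\|_1$. Hence $|x_k|\le\|x\|_1\sum_r|x_k^{(r)}|$. Since $\sum_k\sum_r|x^{(r)}_k|\le n$, there is $k_0<\ell$ such that $|x_{k_0}|\le\frac n\ell\|x\|_1$ for all $x\in X$. Take $x_k=c_{m-k_0+k}$, which corresponds to $y=\widehat P^{m-k_0-1}v$.
\end{proof}

\begin{proposition}\label{prop:size}
For every stochastic matrix $P$ of order $n$ and every $f\in\A$,
\[
|f(P)_{ij}|\le\Big(\frac1\pi\log n+6\Big)\|f\| .
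\]
\end{proposition}

\begin{proof}
Let $\|f\|\le1$. By Lemma~\ref{lem:passage} and rotation, it suffices to bound $\sum c_m|T_mf(1)|$. For $M=1,2,4,\dots$ put
\[
I_M=[M,2M),\qquad w_M=\sum_{m\in I_M}c_m,\qquad \widetilde w_M=w_{M/2}+w_M+w_{2M},
\]
with $w_{1/2}=0$. Lemma~\ref{lem:local} with $\ell=\lceil M/2\rceil$ gives
\[
\sum_{m\in I_M}c_m^2\le\frac{2n}M\,w_M\widetilde w_M .
\]
On $I_M$ choose $a=1/(8M)$ and $b=12n/M$. The numbers $r_m(b)$ are distinct Fourier coefficients of $f(\zeta)\sum_{h\ge1}e^{-bh}\bar\zeta^{\,h}$. By Bessel's inequality,
\[
\sum_m|r_m(b)|^2\le\sum_{h\ge1}e^{-2bh}\le\frac1{2b}=\frac M{24n}.
\]
Lemma~\ref{lem:smooth} and the Cauchy--Schwarz inequality now yield
\[
\sum_{m\in I_M}c_m|T_mf(1)|\le w_M\Big(1+2e^{1/4}+\frac1\pi\log(96n)\Big)+\sqrt{w_M\widetilde w_M/12}.
\]
We have $\sum w_M\le1$ and $\sum\widetilde w_M\le3$, so the square roots add up to at most $1/2$. The claim follows from $\frac32+2e^{1/4}+\frac1\pi\log96<6$.
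\end{proof}

\subsection{Dependence on the stationary distribution}\label{sec:stat}

Here we observe the chain only at $i$ and $j$. The first round of visits to $j$ produces the logarithm, and all later rounds together contribute a constant.

\begin{proposition}\label{prop:kappa}
If $P$ is irreducible and $\nu_j\le\kappa\nu_i$ with $\kappa\ge1$, then for every $f\in\A$
\[
|f(P)_{ij}|\le\Big(\frac1\pi\log\kappa+7\Big)\|f\| .
\]
\end{proposition}

\begin{proof}
For $x,y\in\{i,j\}$, let $R_{xy}(z)$ be the generating function of the first positive time at which the chain started at $x$ is in $\{i,j\}$, on the event that it is then at $y$. Put $p=R_{ij}(1)>0$ and $q=R_{ji}(1)>0$. Then $R_{ii}(1)=1-p$ and $R_{jj}(1)=1-q$. The restriction of $\nu$ is invariant for the induced chain on $\{i,j\}$, so $p/q=\nu_j/\nu_i\le\kappa$.

Let $V_x=1/(1-R_{xx})$. Its $k$th coefficient is the probability of being back at $x$ at time $k$ without having visited the other node. These coefficients lie in $[0,1]$ and sum to $1/p$ for $x=i$ and to $1/q$ for $x=j$. Hence, on each circle $|z|=r\le1$,
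\begin{equation}\label{eq:V}
p|V_i|\le1,\qquad q|V_j|\le1,\qquad \int|V_i|^2\dd\sigma\le\frac1p,\qquad\int|V_j|^2\dd\sigma\le\frac1q .
\end{equation}
The first passages from $i$ to $j$ and from $j$ to $i$ have generating functions $F=R_{ij}V_i$ and $B=R_{ji}V_j$. They satisfy $|F|\le p|V_i|$ and $|B|\le q|V_j|$. With $H=FB$,
\[
U=\sum_k(P^k)_{jj}z^k=\frac{V_j}{1-H},\qquad\sum_k(P^k)_{ij}z^k=FU=FV_j+FHU .
\]

Let $f$ be a polynomial with $\|f\|\le1$, and let $r<1$. Since $BHU$ vanishes at zero, its conjugate integrates to zero against $f(\bar\zeta)$. Thus
\[
f(rP)_{ij}=\int f(\bar\zeta)\,(FV_j+\Psi)(r\zeta)\dd\sigma(\zeta),
\]
where
\[
\Psi=FHU+\overline{BHU}=2FH\Real U+(\overline{BH}-FH)\overline U .
\]
As $|F|,|B|\le1$, we have $|\overline B-F|\le|1-H|$. Also $|\Imag H|=|\Imag(H(1-\overline H))|\le|H||1-H|$. Therefore
\[
|\overline{BH}-FH|\le|H||\overline B-F|+|\overline H-H|\le3|H||1-H| .
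\]
Using $|H|\le q|V_j|$ and $\Real U>0$, we get $|\Psi|\le2\Real U+3q|V_j|^2$. By $U(0)=1$ and \eqref{eq:V}, the integral of $|\Psi|$ is at most $5$. Letting $r\to1$ gives
\[
|f(P)_{ij}|\le5+J,\qquad J=\int p|V_i||V_j|\dd\sigma .
\]

If $p\le q$, then $J\le1$ by \eqref{eq:V} and the Cauchy--Schwarz inequality. Suppose that $q<p$. The function $\Phi(t)=\max_{0\le s\le1}(st-s^2/(2p))$ is convex and nondecreasing on $[0,\infty)$, and $\Phi(t)\le\min\{t,pt^2/2\}$. Taking $s=p|V_i|$ shows that $J\le\frac12+\int\Phi(|V_j|)\dd\sigma$. The function $R_{jj}/(1-q)$ maps the disc into itself and fixes zero. Littlewood's subordination principle therefore gives
\[
\int\Phi(|V_j|)\dd\sigma\le\frac1\pi\int_0^\pi\Phi\big(|1-(1-q)e^{\ii\theta}|^{-1}\big)\dd\theta .
\]
The modulus $|1-(1-q)e^{\ii\theta}|$ is at least $\max\{q,\sin\theta\}$, and at least $1$ when $\theta\ge\pi/2$. With $\theta_1=\arcsin q$ and $\theta_2=\arcsin p$, the integral over $[0,\pi]$ is at most
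\[
\frac{\theta_1}q+\int_{\theta_1}^{\theta_2}\frac{\mathrm{d}\theta}{\sin\theta}
+\frac p2\int_{\theta_2}^{\pi/2}\frac{\mathrm{d}\theta}{\sin^2\theta}+\frac\pi4
\ \le\ \frac\pi2+\log\frac{2p}q+\frac12+\frac\pi4 .
\]
Hence $J\le\frac1\pi\log\kappa+2$. The result extends to all $f\in\A$ by density.
\end{proof}

\section{Lower bounds from two simple digraphs}\label{sec:lower}

Consider the digraph with edges $l\to l+1$ of weight one for $1\le l<n$, and an edge $n\to1$ of weight $q\in[0,1]$. For $q=0$ it is the unweighted \emph{directed path}, and for $q>0$ it is a \emph{directed cycle} with one slow edge. Take $\Delta=1$, $j=n$ and $i=n-m$, where $1\le m<n$. Then $d(i,j)=m$, we have $\nu_j/\nu_i=1/q$ if $q>0$, and
\begin{equation}\label{eq:cycle}
(P^l)_{ij}=0\quad(l<m),\qquad (P^l)_{ij}\ge(1-q)^{l-m}\quad(l\ge m).
\end{equation}
On the path this gives $f(P)_{ij}=T_mf(1)$ for all $f\in\A$.

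\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The upper bound is Proposition~\ref{prop:half}. On the path, $g(Q)_{ij}$ equals $g(1)-g(0)$ for $m=1$ and $g(1)-g(0)-\alpha g'(0)$ for $m=2$. The function $b_r(w)=(w-r)/(1-rw)$ has norm one and $b_r(1)=1$, and it tends to $-1$ locally uniformly in the open disc as $r\uparrow1$. Taking $m=1$ and $g=b_r$ gives $K_\alpha(n,\infty)\ge2$. For $\alpha>1/2$ take $m=2$, $a=1/(2\alpha)$ and $g(w)=b_r(w)(w+a)/(1+aw)$. The entry tends to
\[
1+a+\alpha(1-a^2)=2+\frac{(2\alpha-1)^2}{4\alpha}.\qedhere
\]
\end{proof}

For part (ii) we use polynomials of the type that Fej\'er introduced to construct divergent Fourier series:
\begin{equation}\label{eq:gm}
g_m(w)=\sum_{\substack{1\le h\le m\\ h\text{ odd}}}\gamma_h\,(w^{m+h}-w^{m-h}),\qquad
\gamma_h=\frac2{\pi h}\Big(1-\frac h{m+1}\Big).
\end{equation}
Up to a unimodular factor, $g_m(e^{\ii\theta})$ is a Fej\'er mean of $\operatorname{sign}\theta$. Hence $\|g_m\|\le1$. There are at most $(m+1)/2$ terms, and the reciprocals of the odd $h\le m$ add up to at least $\frac12\log(m+1)$. Therefore
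\begin{equation}\label{eq:gamma}
\sum_h\gamma_h\ge\frac{\log(m+1)-1}\pi,\qquad\sum_hh\gamma_h\le\frac{2m}\pi .
\end{equation}
We must show that the slow edge and the long jumps of the fractional walk cost only an additive constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The upper bound follows from Propositions~\ref{prop:half}, \ref{prop:alpha}, \ref{prop:size} and~\ref{prop:kappa}. For the lower bound we may assume $N\ge2$, so that $\eta=1-\alpha\le1/2$. Choose $q=1/\kappa$ and $m=\lceil N\rceil-1$. Then $1\le m<n$, $qm\le1$ and $\eta m\le1$.

Let $X_1,X_2,\dots$ be independent with generating function $\phi_\alpha$. Put $Y_k=\sum_{l\le k}(X_l-1)$ and $Y=Y_{2m}$. Then $Q^k=\E P^{k+Y_k}$, and $0\le Y_k\le Y$ for $k\le2m$. By \eqref{eq:cycle}, for $1\le h\le m$,
\[
(Q^{m-h})_{ij}\le\Pr(Y\ge h),\qquad
(Q^{m+h})_{ij}\ge(1-q)^{2h}\Pr(Y<h)\ge1-2qh-\Pr(Y\ge h).
\]
Together with \eqref{eq:gm} and \eqref{eq:gamma}, this gives
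\[
g_m(Q)_{ij}\ge\frac{\log(m+1)-5}\pi-\frac4\pi\sum_{h\ge1}\frac{\Pr(Y\ge h)}h .
\]
The last sum is $\E\,\mathcal H(Y)$, where $\mathcal H(y)=\sum_{1\le h\le y}1/h$ is subadditive. The probability $\Pr(X_1-1\ge h)$ is the $h$th coefficient of $(1-\phi_\alpha(z))/(1-z)=(1-z)^{-\eta}$. For $h\ge1$ it is at most $2\eta\beta_h$, because $\eta\le1/2$. Hence
\[
\E\,\mathcal H(Y)\le2m\,\E\,\mathcal H(X_1-1)\le4m\eta\sum_{h\ge1}\frac{\beta_h}h\le8\log2<6 .
\]
We conclude that $g_m(Q)_{ij}\ge(\log N-29)/\pi\ge\frac1\pi\log N-10$.
\end{proof}

\section{Applications}\label{sec:appl}

Theorem~\ref{thm:main} converts scalar approximation errors into entrywise ones. For example, if $r$ is a rational function without poles in $\D_\Delta$, then every digraph with $n$ nodes and out-degrees at most $\Delta$ satisfies
\[
\big|\big(e^{-tL^\alpha}-r(L)\big)_{ij}\big|\le\Big(\frac1\pi\log n+6\Big)\max_{z\in\D_\Delta}\big|e^{-tz^\alpha}-r(z)\big| .
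\]
We now use this principle to find the directed counterpart of \eqref{eq:source}.

Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. We say that $f$ \emph{has modulus} $\omega$ if $|f(z)-f(w)|\le\omega(|z-w|)$ on its domain. Concavity gives
\begin{equation}\label{eq:omega}
\min\{1,\lambda\}\,\omega(\delta)\le\omega(\lambda\delta)\le\max\{1,\lambda\}\,\omega(\delta).
\end{equation}
If $f\in\A$ has modulus $\omega$ and $m\ge1$, then averaging the rotations of $f$ against a Jackson kernel gives a polynomial $J_mf$ of degree less than $m$ with
\begin{equation}\label{eq:jackson}
\|f-J_mf\|\le C\omega(1/m).
\end{equation}
The kernel is nonnegative, so $J_mf$ also has modulus $\omega$.

\subsection{Decay for functions of the Laplacian}

\begin{theorem}\label{thm:decay}
Let $1\le d<n$ be integers and let $2\le\kappa\le\infty$. Let $E$ be the supremum of $|f(L)_{ij}|$ over all $f\in\A(\D_\Delta)$ with modulus $\omega$, and over the digraphs and pairs in the definition of $K_1(n,\kappa)$ that satisfy $d(i,j)\ge d$. Then
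\[
E\asymp\max_{d\le m<n}\ \omega(\Delta/m)\,\log\big(1+\min\{m,\kappa\}\big).
\]
\end{theorem}

\begin{proof}
By rescaling $\omega$ we may assume $\Delta=1$ and work with $f(P)$, $f\in\A$.

Lemma~\ref{lem:smooth} with $a=1/m$ and $b=1$ gives the classical estimate $\|T_mu\|\le C\log(1+m)\|u\|$ for $u\in\A$. If $u$ has modulus $\omega$, then $T_mu=T_m(u-J_mu)$ and \eqref{eq:jackson} give
\begin{equation}\label{eq:lebesgue}
\|T_mu\|\le C\omega(1/m)\log(1+m).
\end{equation}
Put $N=\min\{n-1,\lfloor\kappa\rfloor\}$, $M=\max\{d,N\}$ and $u=J_Mf$. Then $d\le M<n$ and $N\le\min\{M,\kappa\}$. By Theorem~\ref{thm:main},
\[
|(f-u)(P)_{ij}|\le C\omega(1/M)\log(1+N).
\]
Since $T_mu=0$ for $m\ge M$, Lemma~\ref{lem:passage} and \eqref{eq:lebesgue} give
\[
|u(P)_{ij}|\le C\max_{d\le m<M}\omega(1/m)\log(1+m),
\]
where an empty maximum is zero. Every $m$ in this range satisfies $m<N\le\kappa$. This proves the upper bound.

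For the lower bound fix $d\le m<n$ and take the digraph of Section~\ref{sec:lower} with $q=1/\kappa$. By Bernstein's inequality, $|g_m(z)-g_m(w)|\le2\min\{1,m|z-w|\}$. So $f=\frac12\omega(1/m)g_m$ has modulus $\omega$, by \eqref{eq:omega}. Let $\ell=\min\{m,\kappa\}$. For odd $h\le(\ell+1)/2$ we have $\gamma_h\ge1/(\pi h)$ and $(1-q)^h\ge1/4$. By \eqref{eq:cycle},
\[
f(P)_{ij}\ge\frac12\,\omega(1/m)\sum_h\gamma_h(1-q)^h\ge c\,\omega(1/m)\log(1+\ell).\qedhere
\]
\end{proof}

In particular, the entries tend to zero with the distance, uniformly over the functions in $\A(\D_\Delta)$ with modulus $\omega$ and the digraphs with out-degrees at most $\Delta$, if and only if
\[
\omega(\delta)\log(1/\delta)\to0\qquad\text{as }\delta\to0 .
\]
This is the Dini--Lipschitz condition. For undirected graphs, \eqref{eq:source} needs no condition on $\omega$. The logarithm also occurs for a single fixed function.

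\begin{example}
Let $0<\tau<1$ and $f(z)=\sum_{s\ge0}4^{-s\tau}z^{2\cdot4^s}g_{4^s}(z)$. By Bernstein's inequality,
\[
|f(z)-f(w)|\le\sum_s4^{-s\tau}\min\{2,4^{s+1}|z-w|\}\le C_\tau|z-w|^\tau .
\]
The $s$th term vanishes at $z=1$ and involves only exponents in $[2\cdot4^s,4^{s+1}]$. Let $d=3\cdot4^s$. On the unweighted directed path with $d+1$ nodes, \eqref{eq:gamma} gives
\[
f(I-L)_{1,d+1}=T_df(1)\ge\frac{\log(d/3)-1}{\pi\,(d/3)^\tau}.
\]
The same function has entries $O(d^{-\tau})$ on undirected graphs with weighted degrees at most one, by \eqref{eq:source}.
\end{example}

\subsection{Decay for functions of the fractional Laplacian}

\begin{proposition}
Let $0<\alpha<1$ and let $g\in\A(\D_{\Delta^\alpha})$ have modulus $\omega$. On every digraph with out-degrees at most $\Delta$,
\[
|g(L^\alpha)_{ij}|\le C_\alpha\,\omega\big((\Delta/d(i,j))^\alpha\big),\qquad i\ne j,
\]
where $C_\alpha$ depends only on $\alpha$.
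\end{proposition}

\begin{proof}
Assume $\Delta=1$, pass to the unit disc, and subtract a constant so that $g(1)=0$. The function $\Omega(\delta)=\omega(\delta^\alpha)$ is concave. Since $\phi_\alpha$ is $\alpha$-H\"older, $f=g\circ\phi_\alpha$ has modulus $C_\alpha\Omega$.

Put $\alpha'=\max\{\alpha,1/2\}$ and $\tilde g=g\circ\phi_{\alpha/\alpha'}$, so that $f=\tilde g\circ\phi_{\alpha'}$. In Lemma~\ref{lem:coef}, applied with exponent $\alpha'$, we have $\tilde g^*(y)\le\Omega(y)\le(1+ky)\Omega(1/k)$. Integrating in \eqref{eq:coef} gives
\[
|f_k|\le C_\alpha\,\Omega(1/k)/k
\]
for $k\ge4$. For $1\le k\le3$ the same bound follows from $\|f\|\le\omega(2)$.

Apply Lemma~\ref{lem:smooth} with $a=b=1/m$ to the rotations of $f-J_mf$. This function has the same coefficients as $f$ from index $m$ on, so
\[
\|T_mf\|\le(1+2e)\|f-J_mf\|+m\sup_{k\ge m}|f_k|\le C_\alpha\Omega(1/m).
\]
The claim follows from Lemma~\ref{lem:passage}.
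\end{proof}

\section{Conclusions}

We have shown that the entries of analytic functions of a directed Laplacian, and of its fractional powers, are controlled by the values of the function on a Gershgorin disc, with no assumption on the numerical range or the eigenvectors. Over all digraphs the best constant is $2$ for $\alpha\le1/2$. It stays bounded for each fixed $\alpha<1$ and grows like $\frac1\pi\log n$ for $\alpha=1$. Directed paths, and directed cycles with one slow edge, are extremal up to an additive constant. The same graphs show that the decay bound \eqref{eq:source} must lose a logarithm on directed networks.

We have not optimized the additive constants in Theorem~\ref{thm:main}(ii). The exact value of $K_\alpha(n,\infty)$ for $\alpha>1/2$ remains open, as does the question of whether the directed path is exactly extremal in that range.

\begin{thebibliography}{99}

\bibitem{BBDS}
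Benzi, M., Bertaccini, D., Durastante, F. \& Simunec, I. (2020) Nonlocal network dynamics via fractional graph Laplacians. \emph{J. Complex Netw.}, \textbf{8}(3), cnaa017. arXiv:1912.07288.

\bibitem{BS}
Benzi, M. \& Simunec, I. (2022) Rational Krylov methods for fractional diffusion problems on graphs. \emph{BIT}, \textbf{62}, 357--385. arXiv:2012.08389.

\bibitem{BE}
Borwein, P. \& Erd\'elyi, T. (2000) Pointwise Remez- and Nikolskii-type inequalities for exponential sums. \emph{Math. Ann.}, \textbf{316}, 39--60.

\bibitem{Crouzeix}
Crouzeix, M. (2007) Numerical range and functional calculus in Hilbert space. \emph{J. Funct. Anal.}, \textbf{244}, 668--690.

\bibitem{Dungey}
Dungey, N. (2011) Subordinated discrete semigroups of operators. \emph{Trans. Amer. Math. Soc.}, \textbf{363}, 1721--1741.

\bibitem{Duren}
Duren, P.~L. (1970) \emph{Theory of $H^p$ Spaces}. Academic Press, New York.

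\bibitem{Kendall}
Kendall, D.~G. (1959) Unitary dilations of Markov transition operators, and the corresponding integral representations for transition-probability matrices. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 139--161. Almqvist \& Wiksell, Stockholm.

\bibitem{Landau}
Landau, E. (1913) Absch\"atzung der Koeffizientensumme einer Potenzreihe. \emph{Arch. Math. Phys. (3)}, \textbf{21}, 42--50, 250--255.

\bibitem{LS}
Lorist, E. \& Schwenninger, F. (2026) A solution to Crouzeix's conjecture. arXiv:2608.03841.

\bibitem{NPZ}
Norris, J., Peres, Y. \& Zhai, A. (2014) Surprise probabilities in Markov chains. arXiv:1408.0822.

\bibitem{Schweitzer}
Schweitzer, M. (2022) Decay bounds for Bernstein functions of Hermitian matrices with applications to the fractional graph Laplacian. \emph{Electron. Trans. Numer. Anal.}, \textbf{55}, 438--454.

\bibitem{VitseK}
Vitse, P. (2005) Functional calculus under Kreiss type conditions. \emph{Math. Nachr.}, \textbf{278}, 1811--1822.

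\bibitem{VitseR}
Vitse, P. (2005) A band limited and Besov class functional calculus for Tadmor--Ritt operators. \emph{Arch. Math.}, \textbf{85}, 374--385.

\bibitem{Zygmund}
Zygmund, A. (2002) \emph{Trigonometric Series}, third edition. Cambridge University Press, Cambridge.

\end{thebibliography}
\end{document}
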